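\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Age of Information and Throughput over All Codes in a High-SNR Shared Access Network with Activity Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a primary node that generates status updates at will and shares a Rayleigh fading channel with $N$ saturated secondary nodes. Access probabilities are given, fading is independent across symbols, and after each slot all nodes learn who was active. The SNR is high and an update fills a fraction $\rho\le1$ of a slot. We prove that every code, linear or not, obeys an age--throughput bound given by a Markov decision problem with two counters and three binary decisions. The bound is the exact region if the primary access probability is one, if $N=1$ and $\rho\le1/2$, or if $\rho$ is below an explicit threshold, which is of order $1/N$ for fixed access probabilities. In the other cases we bound the gap. Whenever the secondary access probability is below one, the primary node can have finite average age without costing the secondary nodes any throughput, and we find the smallest such age in closed form.
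\end{abstract}

\section{Introduction}

A shared wireless channel often carries two kinds of traffic. Some nodes have a large amount of data and care about its long-run rate. Others report the state of a process and care about how recent the last delivered report is. The second requirement is measured by the \emph{age of information} (AoI) \cite{kaul}. The basic question about such a network is how much throughput must be given up for a given age.

Kosta, Pappas, Ephremides and Angelakis \cite{kosta} posed this question for one primary link and $N$ saturated secondary links under random access and Rayleigh fading. They computed both metrics for Bernoulli updates, a first-come first-served queue and slot-by-slot decoding, and optimized each under a constraint on the other. Later studies compare orthogonal and non-orthogonal schemes for such mixed traffic \cite{leyva,khod}, or bound the throughput of one fading link under an age constraint \cite{bhat}. They leave open how much of the throughput loss in the shared network is unavoidable.

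There is reason to expect that much of it is not. A receiver can store a collision and use it once one of the packets becomes known. Chain decoding \cite{chain1,chain2} exploits this when the primary node runs a retransmission protocol. If the primary node cares about age, a conflict appears. An old update that has already been heard adds no unknown to the stored collisions, whereas a fresh update does. The choice between resampling and retransmitting on a single link with prescribed budgets is studied in \cite{banerjee}.

The obstacle to an exact answer is the converse, since a code may split updates, mix them, and complete them in an order that depends on the channel. For broadcast erasure channels, \cite{chen} optimizes within a class of coding actions, and \cite{fengyang} names the age region over all codes as the goal and analyzes particular schemes. The closest exact result that we know is \cite{feng}, which reduces linear precoding to symbol scheduling in a noiseless MIMO broadcast channel. The schedule constructed there may depend on the whole horizon. Under random access the reduction has to be causal, and we also want it to cover nonlinear codes.

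\subsection{Contribution}

We take the topology and the random access of \cite{kosta}, allow arbitrary sampling, coding and decoding, and work at high SNR with feedback of the activity pattern. We show that every code is dominated by a causal policy that makes three binary decisions per slot: whether to send a fresh update, whether to repeat a collision, and whether to clear room for an update. A linear scheme attains the resulting bound in the three regimes listed in the abstract (Theorem~\ref{th:main}). The first of them, primary access probability one, is the operating point found optimal in \cite{kosta}, and there we cover every $N$ and every $\rho\le1$. To our knowledge, this is the first exact age--throughput region over all codes for a random access network. We then derive two closed-form solutions of the associated optimization problems.

The converse keeps, for each update, two numbers that measure how much of it is still unheard and still undecoded. It rounds all of them with one random threshold. It draws on aligned image sets \cite{dj}, change of measure \cite{tw}, tight sets of polymatroids \cite{edmonds} and threshold rounding \cite{btv}. The scheme draws on chain decoding \cite{chain1}, the reuse of overheard equations \cite{mat} and random linear coding \cite{ho}.

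We treat the access probabilities as given, for instance by duty cycles or blockage. Finite SNR, and with it the capture effect modeled in \cite{kosta}, is not covered.

\section{System Model}

\subsection{Network Model}

Pair $0$ is the primary pair and pairs $1,\dots,N$ are secondary. In each slot the primary transmitter is active with probability $q_{pr}>0$ and each secondary transmitter with probability $q_s>0$, independently over nodes and slots. Let $G_t$ indicate that the primary is active in slot $t$, let $\K_t$ be the set of active secondary nodes, and let $F_t=1\{\K_t\ne\emptyset\}$. We write
\[
a=\E G_t=q_{pr},\qquad b=\E F_t=1-(1-q_s)^N .
\]
A slot is \emph{busy} if $F_t=1$, and \emph{clean} if $G_t=1$ and $F_t=0$. All nodes learn $(G_t,\K_t)$ at the end of slot $t$.

An update $W_t$ becomes available to the primary node at the start of every slot $t$. Secondary node $i$ holds a message $M_i$. Updates and messages are uniform and independent. In a \emph{code} of length $T$, the primary input in slot $t$ is any function of $W_1,\dots,W_t$, the past activity and common randomness. The input of node $i$ is any function of $M_i$, the past activity and the common randomness. Bernoulli sampling with any queue discipline is a special case. We put $W=(W_1,\dots,W_T)$ and $M=(M_1,\dots,M_N)$.

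\subsection{Physical layer model}

A slot has $n$ symbol positions. Receiver $j$ observes
\begin{equation}
Y_{j,t}=G_t\,h_{j0,t}\circ X_{0,t}+\sum_{i\in\K_t}h_{ji,t}\circ X_{i,t}+Z_{j,t}
\end{equation}
in $\mathbb{C}^n$, where $\circ$ is the entrywise product. Input entries have modulus at most $\sqrt P$. Noise entries are $\mathcal{CN}(0,1)$, entries of $h_{ji,t}$ are $\mathcal{CN}(0,\beta_{ji})$, and all are independent. The constants $\beta_{ji}>0$ are arbitrary and account for positions and powers. Each receiver knows its own gains. The transmitters know none.

We let $P\to\infty$. An update takes $P^{k+o(1)}$ values, for an integer $1\le k\le n$, and we set $\rho=k/n$.

\subsection{Considered metrics}

After each slot the primary receiver may announce a time stamp $v$ and an estimate of $W_v$. Let $u(t)$ be the largest stamp announced with a correct estimate before slot $t$, or $0$ if there is none. The average AoI is $T^{-1}\sum_{t=1}^T\E[t-u(t)]$. Wrong announcements are not penalized. This only strengthens the converse, and our scheme avoids them with high probability.

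The secondary receivers decode after slot $T$. If $M$ takes $P^m$ values, the aggregate throughput is $m/(nT)$ packets per slot.

A pair $(\Delta,R)$ with $R\ge0$ is \emph{achievable} if, for every $\varepsilon>0$, there are arbitrarily large $T$ with the following property. For all large $P$, some code of length $T$ has average AoI at most $\Delta+\varepsilon$, has throughput at least $R-\varepsilon$, and delivers all secondary messages with probability at least $1-\varepsilon$.

\section{Age of Information formulation}

We describe the region through a \emph{reduced system} in which there is no coding. At the start of slot $t$ it holds two stamps $d\le p<t$. Here $d$ belongs to the newest delivered update, and $p$ to the newest update that has been heard, possibly in a collision. Unless stated otherwise, both start at $0$. A \emph{policy} uses the past and its own randomness to choose $(x,r,e)\in\{0,1\}^3$, where
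\begin{itemize}
\item $x=1$ sends the fresh update $W_t$;
\item $r=1$ repeats the collision in which $W_p$ was heard;
\item $e=1$ empties $k$ positions of secondary signals.
\end{itemize}
Then $(G,F)=(G_t,F_t)$ is drawn, and the stamps become
\begin{align}
p'&=\begin{cases}t,&Gx=1,\\ p,&\text{otherwise},\end{cases}\label{eq:p}\\
d'&=\begin{cases}p',&G=1\text{ and }(F=0\text{ or }e=1),\\
p,&\text{else, if }Fr=1,\\ d,&\text{otherwise}.\end{cases}\label{eq:d}
\end{align}
For fixed actions this map is nondecreasing in $(d,p)$. The ages $A=t-d$ and $B=t-p$ form a time-homogeneous controlled Markov chain. A law of $(A,B,x,r,e)$ is \emph{invariant} if one step leaves the law of $(A,B)$ unchanged. Writing $\bar x,\bar r,\bar e$ for the means of the actions, we define
\begin{align}
R_1&=b-\rho b(\bar r+\bar e),\label{eq:R1}\\
R_2&=b+a(1-b)-\rho\bigl(a\bar x+(1-a)b\bar e\bigr).\label{eq:R2}
\end{align}
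The first counts received symbols that bring new secondary data. The second counts all useful received symbols, less the update symbols heard. Let $\mathcal R$ be the set of pairs $(\Delta,R)$ for which some invariant law satisfies
\begin{equation}
\E A\le\Delta,\qquad 0\le R\le\min\{R_1,R_2\}.\label{eq:region}
\end{equation}
All these conditions, including invariance, are linear in the law.

Call a family of sets of secondary nodes \emph{spread} if any $i\ge1$ of the sets together contain at least $i+1$ nodes. Let $\eta$ be the probability that the sets $\K_t$ of $N-1$ busy slots are spread. Full sets are spread, so $\eta>0$. A union bound gives
\[
1-\eta\le\sum_{i=1}^{N-1}\binom Ni^2(1-q_s)^{i(N-i)} ,
\]
so $\eta\to1$ as $N\to\infty$ with $q_s$ fixed.

\begin{theorem}\label{th:main}
In the model of Section~II the following hold.

(a) Every achievable pair lies in $\mathcal R$.

(b) Every pair in $\mathcal R$ is achievable if
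\begin{enumerate}
\item[(i)] $q_{pr}=1$, or
\item[(ii)] $N=1$ and $\rho\le1/2$, or
\item[(iii)] $\rho<\eta/(N-1+2\eta)$.
\end{enumerate}
For all parameters, a pair is achievable if \eqref{eq:region} holds for an invariant law with $\bar r=0$.

(c) For all parameters, if $(\Delta,R)\in\mathcal R$, then the pair $\bigl(\Delta+1/a,\;[b-(b-R)/a]^+\bigr)$ is achievable.
\end{theorem}

We pass from policies to invariant laws by the usual averaging.

\begin{lemma}\label{lem:avg}
Take policies, with any initial states, whose horizons tend to infinity and whose time averages of $\E A$ have upper limit at most $\Delta<\infty$. Then some invariant law has $\E A\le\Delta$, and its $(\bar x,\bar r,\bar e)$ is a limit point of their mean action frequencies.
\end{lemma}
\begin{IEEEproof}
Since $1\le B\le A$, the time-averaged laws of $(A,B,x,r,e)$ are tight on a countable set. A subsequence therefore converges in total variation. For horizon $T$, one step changes the averaged law of $(A,B)$ by at most $1/T$, so the limit is invariant. Fatou's lemma bounds $\E A$.
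\end{IEEEproof}

\section{Network performance analysis}

In this section we prove Theorem~\ref{th:main}. We first extract four entropy inequalities from the physical channel, and use them to turn any code into a policy. We then turn a policy into a code, and finally bound the gap in the remaining cases.

\subsection{Entropy inequalities for the fading channel}

Fix $T$ and a code. Constants, denoted by $c$, may depend on $T$ and on the network, but not on $P$ or on the code.

Draw sets $\tilde\K_t$ in advance from the law of $\K_t$ given $F_t=1$, and put $\K_t=\tilde\K_t$ in busy slots. Condition on these sets and on the common randomness. The inputs in slot $t$ are then determined by $(W,M)$ and the \emph{history} $(G_l,F_l)_{l<t}$. Histories form a finite tree. We run the code on all its branches at once, with the same $W$, $M$ and gains, and with independent noise on each edge. The actual activity sequence selects a branch independently of all these variables.

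Let $[\cdot]$ round each entry to a nearest Gaussian integer. On each edge put
\[
\hat Y_{j,t}=G_t[h_{j0,t}\circ X_{0,t}]+F_t\Bigl[\sum_{i\in\tilde\K_t}h_{ji,t}\circ X_{i,t}\Bigr]
\]
and $\tilde Z_{j,t}=Y_{j,t}-\hat Y_{j,t}$. Let $\Gamma$ collect all gains and all $\tilde Z$ in the tree. Every decoder is a function of its rounded outputs and $\Gamma$.

Let $\PP$ be the law of $(W,M,\Gamma)$. Let $\QQ$ be the product law obtained by making the entries of $\tilde Z$ independent $\mathcal{CN}(0,1)$ variables. Given $W$, $M$ and the gains, each such entry is under $\PP$ a standard Gaussian shifted by at most $\sqrt2$. Hence $D(\PP\|\QQ)\le c$.

Let $\Xi$ record $u(t)$ for every history and, for every full branch, whether all secondary messages are decoded correctly. It is a function of $(W,M,\Gamma)$ with at most $c$ values. With $\PP_\xi=\PP(\cdot\mid\Xi=\xi)$,
\[
\sum_\xi\PP(\xi)D(\PP_\xi\|\QQ)=D(\PP\|\QQ)+\mathsf H(\Xi)\le c,
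\]
where $\mathsf H$ is Shannon entropy. Call $\xi$ \emph{good} if $D(\PP_\xi\|\QQ)\le\kappa$, where $\kappa=\sqrt{\log P}$. Then $\Xi$ is good with probability $1-o(1)$.

Fix a good $\xi$. From now on, $H$ and $I$ denote entropy and mutual information under $\PP_\xi$, \emph{conditioned on $\Gamma$ and divided by $\log P$}. At a history before slot $t$, write $Y=(\hat Y_{0,l})_{l<t}$ and
\[
V=[h_{00,t}\circ X_{0,t}],\qquad S=\Bigl[\sum_{i\in\tilde\K_t}h_{0i,t}\circ X_{i,t}\Bigr].
\]
The next rounded output at receiver $0$ is $G_tV+F_tS$. Given $\Gamma$, $V$ is a function of $(W_1,\dots,W_t)$ and $S$ is a function of $M$. We write $Y^T$ for the rounded outputs of receiver $0$ on a full branch, and $W_J=(W_v)_{v\in J}$.

\begin{lemma}\label{lem:ent}
There is $\delta=\delta(P)\to0$ such that, for every good $\xi$, every history and every $J\subseteq\{1,\dots,t\}$,
\begin{gather}
H(W_t|W_{<t},M)\ge k-\delta,\quad H(M|W)\ge m-\delta,\label{eq:E1}\\
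H(V),\ H(S),\ H(V+S)\le n+\delta,\label{eq:E2}\\
H(V+S|Y,W_J)\ge H(S|Y,W_J)-\delta.\label{eq:E3}
\end{gather}
On each full branch where $\xi$ records correct secondary decoding,
\begin{equation}
H(M|Y^T)\le\delta.\label{eq:E4}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $g$ be any block of the coordinates of $(W,M,\Gamma)$. Let $\PP^g_\xi$ be obtained from $\PP_\xi$ by redrawing $g$ independently from its law under $\QQ$. Since $\QQ$ is a product, the chain rule gives
\begin{equation}
D(\PP_\xi\|\PP_\xi^g)\le\kappa.\label{eq:block}
\end{equation}
We also use the Donsker--Varadhan inequality: for $f>0$ and laws $\nu,\nu'$,
\begin{equation}
\E_\nu\log f\le\log\E_{\nu'}f+D(\nu\|\nu').\label{eq:dv}
\end{equation}
Taking $g=W_t$ or $g=M$ in \eqref{eq:block} gives \eqref{eq:E1}. Given the gains, each vector in \eqref{eq:E2} has at most $fP^n$ values, where $f$ is a fixed polynomial in the moduli of the gains. So \eqref{eq:dv} with $\nu'=\QQ$ gives \eqref{eq:E2}.

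The other two inequalities follow from the aligned image argument of \cite{dj}, which we redo under $\PP_\xi$. Let $g$ be a block of gains and $\Gamma'$ the rest of $\Gamma$. Let $\Lambda=c(1+\sum|h|)$, where the sum is over the gains in $\Gamma'$ and $c$ is large. Let $C$ and $L_1$ be functions of $(W,M,\Gamma')$, and $L_2$ a function of $(W,M,\Gamma)$. Assume that $L_1$ has at most $nT$ entries, all Gaussian integers of modulus at most $\Lambda\sqrt P$. Assume also that, for fixed $\Gamma'$ and any two values of $(W,M)$ whose vectors $L_1$ differ by $\zeta$,
\begin{equation}
\QQ_g(\text{their }L_2\text{ agree})\le\prod_l\min\{1,\Lambda^2/|\zeta_l|^2\}.\label{eq:align}
\end{equation}
We claim that
\begin{equation}
H(L_2|C)\ge H(L_1|C)-o(1).\label{eq:ais}
\end{equation}

Put $C'=(C,\Gamma')$. By the distributional transform, $(W,M)=\phi(L_1,C',U)$, where $U$ is independent of $(L_1,C')$ and is generated from $(W,M,\Gamma')$ and new randomness. Given $(C',U,g)$, the vector $L_2$ is a function of $L_1$. Let $\mathcal A$ be the set of possible values of $L_1$ that are mapped to the observed $L_2$. By \eqref{eq:block}, $g$ carries at most $\kappa$ nats about $(L_1,C',U)$. Thus
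\begin{align*}
\mathsf H(L_2|C',g)&\ge\mathsf H(L_1|C',U,g)-\E\log|\mathcal A|\\
&\ge\mathsf H(L_1|C')-\kappa-\E\log|\mathcal A|.
\end{align*}
If $g$ is redrawn, summing \eqref{eq:align} over $\zeta$ shows that the conditional mean of $|\mathcal A|$ given $(L_1,C',U)$ is at most $f=(c\Lambda^2\log P)^{nT}$. Apply \eqref{eq:dv} to $|\mathcal A|/f$ with the redrawn law, and to $f$ with $\QQ$. This gives $\E\log|\mathcal A|\le2\kappa+O(\log\log P)$ and proves \eqref{eq:ais}.

For \eqref{eq:E3}, take $g=h_{00,t}$, $L_1=S$, $L_2=V+S$ and $C=(Y,W_J)$. Agreement in position $l$ requires $|g_lw_l+\zeta_l|\le\sqrt2$, where $w_l$ is the difference of the two primary inputs. Let $|\zeta_l|\ge3$. Agreement is impossible if $w_l=0$. Otherwise $g_lw_l$ is a centered circular Gaussian, whose density at a point $z$ is at most $1/(\pi|z|^2)$ whatever its variance. So the probability is at most $8/|\zeta_l|^2$. Positions are independent, and \eqref{eq:align} follows.

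For \eqref{eq:E4}, let $L_1$ and $L_2$ be the rounded outputs of two different receivers on the branch, and let $g$ be the gains of the second. Let $w_l$ be the vector of differences of the active inputs in position $l$, and $h_l$ the corresponding gains of the first receiver. If $|\zeta_l|\ge6$, then $\|w_l\|\ge|\zeta_l|/(2\|h_l\|)$. Agreement requires $|g_l^{\top}w_l|\le2\sqrt2$, which has probability at most $c/\|w_l\|^2$. So \eqref{eq:align} holds again. Apply \eqref{eq:ais} to receivers $0$ and $i$, in one order with $C$ constant and in the other with $C=M_i$. This gives
\[
I(M_i;Y^T)\ge I\bigl(M_i;(\hat Y_{i,t})_{t\le T}\bigr)-o(1)=H(M_i)-o(1),
\]
because receiver $i$ decodes surely under $\PP_\xi$. Summing $H(M_i|Y^T)$ over $i$ gives \eqref{eq:E4}.
\end{IEEEproof}

\subsection{From a code to a policy}

For a vector $y$, write $y(J)=\sum_{v\in J}y_v$, and let $|y|$ be the sum of all entries. We say that $y\ge0$ \emph{fits} a random variable $C$ if $y(J)\le H(W_J|C)$ for all $J$. The next lemma is a standard property of polymatroids \cite{edmonds}.

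\begin{lemma}\label{lem:poly}
Let $z\le y$, let $z$ fit $C$, and let $y(J)\le H(W_J|C)+\alpha$ for all $J$. Then some $y'$ with $z\le y'\le y$ and $|y-y'|\le\alpha$ fits $C$.
\end{lemma}
\begin{IEEEproof}
Maximize $|y'|$ over the vectors between $z$ and $y$ that fit $C$. Every $v$ with $y'_v<y_v$ lies in a set whose constraint is tight. Since $J\mapsto H(W_J|C)$ is submodular, the union $J$ of the tight sets is tight. So $|y-y'|=y(J)-H(W_J|C)\le\alpha$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(a)]
Fix a good $\xi$ and put $k'=k-\delta$.

\emph{Step 1: two vectors.} At each history before slot $t$ we construct $z\le y$ in $[0,k']^t$ such that
\begin{equation}
y\text{ fits }Y,\qquad z\text{ fits }(Y,M).\label{eq:fit}
\end{equation}
One may read $y_v$ as the undecoded part of $W_v$ and $z_v$ as its unheard part. The first $t-1$ entries come from the previous slot. We append $y_t=z_t=k'$, which preserves \eqref{eq:fit} by \eqref{eq:E1}. Define
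\[
\chi=H(V|Y,M),\quad \sigma=H(S|Y),\quad s=H(S|Y,W).
\]
We apply Lemma~\ref{lem:poly} three times.

First, revealing $V$ lowers $H(W_J|Y,M)$ by at most $\chi$. So there is $z'$ that fits $(Y,M,V)$, with
\begin{equation}
0\le z'\le z,\qquad |z-z'|\le\chi.\label{eq:l1}
\end{equation}

Second, $I(W_J;S|Y)\le I(W;S|Y)=\sigma-s$. Also $z$ fits $(Y,S)$, since $S$ is a function of $M$. So there is $y^r$ that fits $(Y,S)$, with
\begin{equation}
z\le y^r\le y,\qquad |y-y^r|\le\sigma-s.\label{eq:l2}
\end{equation}

Third, by \eqref{eq:E2} and \eqref{eq:E3},
\begin{align*}
&H(W_J|Y,V+S)\\
&\quad=H(W_J|Y)-H(V+S|Y)+H(V+S|Y,W_J)\\
&\quad\ge H(W_J|Y)+H(S|Y,W_J)-n-2\delta\\
&\quad=H(W_J|Y,S)-(n+2\delta-\sigma).
\end{align*}
Also $z'\le y^r$, and $z'$ fits $(Y,V+S)$. So there is $y^e$ that fits $(Y,V+S)$, with
\begin{equation}
z'\le y^e\le y^r,\qquad |y^r-y^e|\le n+2\delta-\sigma.\label{eq:l3}
\end{equation}

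All three vectors are chosen before $(G_t,F_t)$ is revealed. The pair passed to the next slot is
\[
\begin{array}{c|cccc}
(G_t,F_t)&(0,0)&(1,0)&(0,1)&(1,1)\\\hline
\text{new }(y,z)&(y,z)&(z',z')&(y^r,z)&(y^e,z')
\end{array}
\]
and in each case \eqref{eq:fit} holds again.

\emph{Step 2: rounding.} Draw a single $\theta$, uniform on $(0,k')$, for the whole horizon. At each history choose
\begin{align*}
x=1&\iff z'_v<\theta\le z_v\text{ for some }v,\\
r=1&\iff y^r_v<\theta\le y_v\text{ for some }v,\\
e=1&\iff y^e_v<\theta\le y^r_v\text{ for some }v.
\end{align*}
This is a causal policy. We show by induction that it maintains
\begin{equation}
z_v<\theta\Rightarrow p\ge v,\qquad y_v<\theta\Rightarrow d\ge v.\label{eq:inv}
\end{equation}
The appended entries exceed $\theta$, and nothing changes when $(G,F)=(0,0)$. If $G=1$ and $z'_v<\theta$, then either $z_v<\theta$ or $x=1$, and in both cases $p'\ge v$. This proves the first implication. It also proves the second in a clean slot, where $d'=p'$.

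Now let $F=1$ and $y^r_v<\theta$. If $y_v<\theta$, then $d'\ge d\ge v$. Otherwise $r=1$, and $z_v\le y^r_v<\theta$ gives $d'\ge p\ge v$. The only case left is $G=F=1$ with $y^e_v<\theta\le y^r_v$. Then $e=1$ and $z'_v\le y^e_v<\theta$, so $d'=p'\ge v$. This proves \eqref{eq:inv}.

Suppose that $\xi$ records $u(t)=v\ge1$ at some history. Then $\xi$ also identifies the earlier slot in which $W_v$ was announced correctly, so $H(W_v|Y)=0$. By \eqref{eq:fit} we have $y_v=0$, and by \eqref{eq:inv} we have $d\ge v$. Hence, on every branch and for every $\theta$, \emph{the age under the policy is at most the age under the code}.

\emph{Step 3: throughput.} Let $\tilde x_t,\tilde r_t,\tilde e_t$ be the averages of the actions over $\theta$ at a given history. By \eqref{eq:l1}--\eqref{eq:l3},
\begin{gather*}
\chi_t\ge k'\tilde x_t,\qquad \sigma_t\le n+2\delta-k'\tilde e_t,\\
s_t\le n+2\delta-k'(\tilde r_t+\tilde e_t).
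\end{gather*}
On a full branch, the chain rule gives
\begin{align*}
I(M;Y^T|W)&=H(Y^T|W)=\sum_tF_ts_t,\\
I(M;Y^T)&=H(Y^T)-H(Y^T|M)\\
&\le\sum_t\bigl[G_t(n+\delta-\chi_t)+(1-G_t)F_t\sigma_t\bigr].
\end{align*}
Both left sides are nonnegative. On branches with correct secondary decoding, both are at least $m-2\delta$, by \eqref{eq:E1} and \eqref{eq:E4}.

Let the policy draw the common randomness, the sets $\tilde\K_t$, the value $\xi$ and the threshold $\theta$ at time zero. If $\xi$ is not good, it always plays $(0,0,0)$. Its average age exceeds that of the code by at most $o(1)$. The pair $(G_t,F_t)$ is independent of the actions in slot $t$. Averaging the last two bounds and dividing by $nT$ therefore gives
\begin{equation}
(1-\varepsilon)(R-\varepsilon)\le\min\{R_1,R_2\}+o(1)\label{eq:final}
\end{equation}
for a code of throughput at least $R-\varepsilon$ and error probability at most $\varepsilon$. Here $R_1$ and $R_2$ are evaluated at the mean action frequencies of the policy. Take $P$ large, then let $\varepsilon\to0$ and $T\to\infty$, and apply Lemma~\ref{lem:avg}.
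\end{IEEEproof}

Inequality \eqref{eq:final} does not use the age constraint. So the secondary throughput cannot exceed $b$ even if the primary node is silent, and $b-R$ is the throughput lost to the primary node.

\subsection{From a policy to a code}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(b)]
Take an invariant law that satisfies \eqref{eq:region}. If $a=1$, run its stationary chain and replace each action by $(x,0,\max\{r,e\})$. This does not raise the age or lower $R_1$ or $R_2$, so by Lemma~\ref{lem:avg} we may assume $\bar r=0$. Thus either $\bar r=0$, or (ii) or (iii) holds, in which case $2k\le n$.

\emph{Step 1: the policy.} Play $(1,0,1)$ in the first $\lceil\sqrt T\rceil$ slots, and then alternate two phases. A reset phase plays $(1,0,1)$ until $G=1$, which leaves $A=B=1$. A main phase draws a fictitious state from the invariant law and, for $L$ slots, plays the actions of the stationary chain driven by the true $(G_t,F_t)$.

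By monotonicity, the true age is at most the fictitious one. The reset after a main phase has mean length $1/a$ and mean total age at most $\Delta/a+1/a^2$. A main phase and the following reset form a renewal cycle. For large $L$, the long-run age is therefore at most $\Delta+\varepsilon$, and the long-run action frequencies satisfy $\min\{R_1,R_2\}\ge R-\varepsilon$.

Finally, set $r=0$ whenever $d=p$. Set $e=0$ whenever $x=0$ and either $d=p$ or $r=1$. This leaves the stamps unchanged and can only raise $R_1$ and $R_2$. All nodes can compute the actions.

\emph{Step 2: the signals.} Use a square constellation with $P^{1-o(1)}$ points, modulus at most $\sqrt P$ and minimum distance $\log P$. An update consists of $k$ symbols. Each message consists of $m_0=\lfloor[R-2\varepsilon]^+nT/N\rfloor$ symbols, or of one dummy symbol if this number is zero. A \emph{data symbol} of node $i$ is a linear combination of its message symbols, with its own independent coefficients drawn uniformly from a disc of radius $1/\max\{1,m_0\}$. A \emph{bundle} consists of one data symbol of each node. To send a bundle in a position, each active node sends its own member.

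Band I is the first $k$ positions. Band II, needed only for repeats, is the next $k$. A primary symbol that has been heard is \emph{open} until one of the following resolves it: it is sent in a clean slot; it is sent in band I with $G=e=1$; or it belongs to $W_p$ in a busy slot with $r=1$.

In band I the primary node sends $W_t$ if $x=1$, and $W_p$ if $x=r=0$ and $d<p$. In band II it sends $W_p$ if $r=1$. It fills its other positions, from position $n$ downward, with the remaining open symbols, oldest first. It sends zeros there if none is left or if $b=1$.

The secondary nodes are silent in band I if $e=1$. If $r=1$, they resend in band II the bundles that they sent in band I of slot $p$. These exist, because $d<p$ means that slot $p$ was busy and had $e=0$. Every other position is a \emph{data position} and carries a new bundle, with two exceptions that apply only when $N\ge2$ and $\bar r>0$.

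\begin{enumerate}
\item Busy slots are grouped into consecutive \emph{rounds}. A round fails as soon as its sets $\K_t$ are not spread, and succeeds when it has $N-1$ spread sets. Each of the last $n-2k$ positions carries a single bundle throughout a round. The bundles of a successful round become \emph{ready} after the next clean slot, or at once if $b=1$.
\item When $x=1$ and $e=0$, band I carries ready bundles. They are used up if the slot is busy.
\end{enumerate}

Rounds succeed independently with probability $\eta$. So ready bundles are produced at a rate of at least $(n-2k)\eta/(N-1)$ per busy slot. By (iii) this exceeds $k$, the most that a busy slot can use. By Chernoff bounds, the probability of a shortage in slot $t$ is exponentially small in $t$. None is needed in the first $\lceil\sqrt T\rceil$ slots, so a shortage has probability $o(1/T)$ in total. We count it as a decoding failure. It adds $o(1)$ to the average AoI.

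\emph{Step 3: the age.} We show that every receiver decodes a primary symbol when it is resolved. Since $T$ is fixed and the minimum distance diverges, it suffices that the noiseless linear equations determine the symbol almost surely. This is clear for the first two ways of being resolved.

For the third, consider a ready bundle. The primary symbols superimposed on it during its round stay among the $n-2k$ oldest open symbols while they are open. They have therefore been resolved by the next clean slot and can be subtracted. Hall's theorem gives the following property.
\begin{itemize}
\item[$(*)$] For every node $i$, a spread family has distinct representatives that avoid $i$.
\end{itemize}
Hence all maximal minors of the $(N-1)\times N$ gain matrix of the round are almost surely nonzero. The receiver thus knows the bundle up to a multiple $\tau$ of one vector, and this vector has no zero entry. For $N=1$ the same is trivially true of every bundle.

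Let $w$ be a symbol of $W_p$. Slot $p$ gave one equation in $(w,\tau)$. A busy slot with $r=1$ gives a second one. The coefficient of $\tau$ in it is a new nondegenerate Gaussian variable, \emph{whichever secondary nodes are active}. The two equations almost surely determine $w$, whether or not the primary node is active. The primary receiver can therefore announce $W_d$ with $d$ as in \eqref{eq:d}, and it attains the age of the policy as $P\to\infty$.

\emph{Step 4: counting equations.} Each data position of a busy slot gives a receiver one \emph{data equation}. Their number is
\[
D_T=\sum_{t\le T}F_t(n-kr_t-ke_t).
\]
A clean slot resolves $n$ symbols, or all of them if there are fewer. So the number of open symbols obeys
\[
O_t=\bigl[O_{t-1}+kG_tx_t-kF_t(r_t+G_te_t)-nG_t(1-F_t)\bigr]^+ .
\]
Evaluate $R_1$ and $R_2$ at the long-run frequencies. By the law of large numbers, $D_T/(nT)\to R_1$ in probability, and the increments in this recursion have long-run mean $n(R_1-R_2)$. The solution of the Lindley recursion then gives $O_T/(nT)\to[R_1-R_2]^+$. Therefore
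\begin{equation}
(D_T-O_T)/(nT)\to\min\{R_1,R_2\}\ge R-\varepsilon.\label{eq:count}
\end{equation}

\emph{Step 5: secondary decoding.} After slot $T$, a receiver subtracts all resolved symbols. A data equation contains at most one primary symbol. For each open symbol that occurs in data equations, the receiver uses the first of them to eliminate it from the others, and discards that one. At least $D_T-O_T$ equations are retained.

For each bundle, the active sets of all its data equations except the last are spread, and the last set is nonempty. By $(*)$, these equations can be matched to distinct members of the bundle that occur in them. Choose such a matching uniformly and independently for every bundle.

Condition on the sequence $(G_t,F_t)$, the actions, and the lengths and outcomes of the rounds. If rounds are not used, regard each busy slot as a round. This fixes the retained equations and their grouping into bundles. The active sets of different rounds remain independent, and their laws are invariant under relabeling the nodes. The data equations of a bundle involve at most two rounds, and a round involves at most $nN$ bundles. So the number of retained equations matched to a given node has mean $1/N$ of the total and variance $O(T)$. By \eqref{eq:count}, with probability tending to one, we can select $m_0$ matched equations for every node.

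After clearing denominators, the determinant of these $Nm_0$ equations in the message symbols is a polynomial in the gains and the coding coefficients. Set the primary gains to one. Set the secondary gains to one on the selected matched pairs and to zero elsewhere. Let the selected data symbols of each node be its $m_0$ message symbols. The matrix becomes a permutation matrix, so the polynomial is not identically zero. It is therefore almost surely nonzero, and every receiver decodes all messages.
\end{IEEEproof}

\subsection{The gap for general parameters}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(c)]
Run the stationary chain of a law that satisfies \eqref{eq:region}. Define a second policy, with the same initial state and the same $x$, that never repeats. It plays $e=1$ when the first policy does. In addition, from each slot in which the first policy plays $r=1$, it plays $e=1$ up to and including the first slot with $G=1$. Its frequency of $e=1$ is at most $\bar e+\bar r/a$. So $R_1$ and $R_2$ each fall by at most
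\[
\rho b\bar r(1-a)/a\le(b-R)(1-a)/a .
\]

Both policies have the same $p$. By induction, after each slot with $G=1$ the stamp $d$ of the second is at least that of the first. An increase of the first stamp in a slot with $G=0$ is thus made up after a delay of mean at most $1/a$, given the past. These increases total at most $T+A_1$ over $T$ slots, where $A_1$ is the initial age. So the average age grows by at most $1/a$. Lemma~\ref{lem:avg} gives an invariant law with $\bar r=0$, for which $R_1,R_2\ge0$, and part (b) applies.
\end{IEEEproof}

\section{Optimization of age and throughput}

Where Theorem~\ref{th:main}(b) applies, the two design problems of \cite{kosta}, posed over all codes with given access probabilities, become linear programs over invariant laws. We solve one instance of each explicitly.

\subsection{Minimum age at full secondary throughput}

\begin{corollary}\label{cor:free}
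Let $q_s<1$, with any $N$, $q_{pr}$ and $\rho\le1$. Put
\[
\mu=q_{pr}(1-q_s)^N,\qquad f=\min\{1,(1-q_s)^N/\rho\}.
\]
The pair $(\Delta,b)$ is achievable if and only if $\Delta\ge\Delta_0$, where
\begin{equation}
\Delta_0=\frac1\mu+\max_{j\in\{1,2,\dots\}}\Bigl\{j(1-f)-q_{pr}f\,\frac{j(j-1)}2\Bigr\}.
\end{equation}
In particular, $\Delta_0=1/\mu$ if $\rho\le(1-q_s)^N$.
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:R1} and \eqref{eq:R2}, throughput $b$ is allowed exactly when $\bar r=\bar e=0$ and $\bar x\le f$. By Theorem~\ref{th:main}(a) and (b), it remains to minimize $\E A$ over such invariant laws.

Deliveries now occur only in clean slots, which have probability $\mu$. After a clean slot the age is $1+(1-x)B$. Invariance therefore gives, when $\E A<\infty$,
\[
\E A=1/\mu+\E[(1-x)B].
\]
Moreover $\PP(B=l)\le\PP(B=1)=a\bar x$ for all $l$. So, for every $j\ge1$,
\begin{align*}
\E[(1-x)B]&\ge j(1-\bar x)-\E[j-B]^+\\
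&\ge j(1-f)-af\,j(j-1)/2 .
\end{align*}
The rule that samples exactly when $B\ge j$ has an invariant law with $\E A<\infty$ and $\bar x=1/(1+a(j-1))$. For some $j$, a mixture of the laws for $j$ and $j+1$ has $\bar x=f$. For this mixture both inequalities are equalities.
\end{IEEEproof}

The optimal primary node waits for a nearly fixed time after each update that is heard. It uses its spare positions for obsolete updates. These are worthless to its own receiver, but they free the collisions stored at the secondary receivers.

\subsection{Maximum throughput under an age constraint}

\begin{corollary}\label{cor:poly}
Let $q_{pr}=1$ and $\rho\le(1-q_s)^N$. For $1\le\Delta<1/(1-b)$, the largest achievable throughput is the piecewise linear function through the points
\begin{equation}
\Delta_\tau=\frac1{1-b}-\frac{\tau b^\tau}{1-b^\tau},\quad
R^*_\tau=b-\frac{\rho(1-b)b^\tau}{1-b^\tau},\label{eq:vertices}
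\end{equation}
$\tau=1,2,\dots$ For $\Delta\ge1/(1-b)$ it equals $b$.
\end{corollary}
\begin{IEEEproof}
Here $R_2\ge1-\rho\ge b$, so only $R_1$ matters. Replacing each action by $(1,0,\max\{r,e\})$ does not raise the age or lower $R_1$. By Lemma~\ref{lem:avg} we may assume $x=1$ and $r=0$. Then $R_1=b(1-\rho\bar e)$, and we minimize $\E A$ for a given $\bar e$.

Put $\pi_l=\PP(A=l)$ and $e_l=\PP(A=l,e=1)$. Invariance means $\pi_1=1-b+b\bar e$ and $\pi_{l+1}=b(\pi_l-e_l)$. Hence
\begin{gather*}
(1-b)\E A=1-b\sum_l le_l,\\
\sum_{l\le j}b^{1-l}e_l=\pi_1-b^{-j}\pi_{j+1}\le\pi_1 .
\end{gather*}
If $\bar e=0$, then $\E A=1/(1-b)$. Otherwise let $\psi$ be the piecewise linear interpolation of $l\mapsto b^{1-l}$, which is convex and increasing. Jensen's inequality gives $\psi(\sum_l le_l/\bar e)\le\pi_1/\bar e$, which bounds $\E A$ from below in terms of $\bar e$. Equality holds if $A$ is bounded and $(e_l)$ is supported on two consecutive integers.

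The rule that plays $e=1$ exactly when $A\ge\tau$ has $\bar e=(1-b)b^{\tau-1}/(1-b^\tau)$ and yields \eqref{eq:vertices}. Mixtures of the laws for $\tau$ and $\tau+1$ attain equality and cover all $\bar e\in(0,1]$. Both coordinates in \eqref{eq:vertices} increase with $\tau$, so Theorem~\ref{th:main} gives the claim.
\end{IEEEproof}

\section{Numerical Results}

All values in this section come from the formulas above. Take $N=1$, $q_{pr}=1$ and $q_s=1/2$. For $\rho=1/2$, Corollary~\ref{cor:poly} gives the boundary points
\[
\begin{array}{c|ccccc}
\tau&1&2&3&4&\infty\\\hline
\Delta_\tau&1&4/3&11/7&26/15&2\\
R^*_\tau&1/4&5/12&13/28&29/60&1/2
\end{array}
\]

For $\rho=1$ a packet fills a slot, and at high SNR the slot-by-slot decoding of \cite{kosta} sees a collision channel. With arrival rate $\lambda<1/2$, the formulas of \cite{kosta} give throughput $1/2-\lambda$ and age $1/\lambda+1/(1-2\lambda)-2\lambda$. We have subtracted one slot to match our convention. The smallest age is about $5.23$, at throughput about $0.20$. By Corollary~\ref{cor:free}, the best code has age exactly $2.5$ at the full throughput $0.5$. This gain uses controlled sampling, activity feedback, stored collisions and a long secondary decoding delay.

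Repeats matter when $q_{pr}<1$. Take $N=1$, $q_s=1$ and $\rho\le1/2$. Without repeats, $\PP(A=l)\le a\bar e$ for every $l$, so the throughput loss is at least $\rho/(2a\Delta)$. Sampling when $B\ge j$ and repeating when $B=1$ gives age $j/2+O(1)$ and loss $\rho/(j-1+1/a)$. For large $\Delta$ this loss is $(1+o(1))\rho/(2\Delta)$, smaller by the factor $q_{pr}$. A repeat delivers the update even while the primary node is inactive. In effect, the secondary transmitter relays an update that it has never seen.

\section{Conclusion}

We have bounded the age--throughput tradeoff over all codes in a high-SNR shared access network with activity feedback. The bound is exact when the primary node is always active or the updates are short enough, and at full secondary throughput for all parameters. There, splitting or mixing updates gives no advantage over three binary decisions per slot. When $q_{pr}<1$ and the updates are too long for conditions (ii) and (iii), we determine the rest of the region only within the gap of Theorem~\ref{th:main}(c). That case, updates longer than a slot, and finite SNR remain open.

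\begin{thebibliography}{99}

\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{kosta} A.~Kosta, N.~Pappas, A.~Ephremides, and V.~Angelakis, ``Age of information and throughput in a shared access network with heterogeneous traffic,'' arXiv:1806.08776, 2018.

\bibitem{leyva} I.~Leyva-Mayorga, F.~Chiariotti, \v{C}.~Stefanovi\'c, A.~E. Kal{\o}r, and P.~Popovski, ``Slicing a single wireless collision channel among throughput- and timeliness-sensitive services,'' arXiv:2010.15171, 2020.

\bibitem{khod} F.~Khodakhah, A.~Mahmood, \v{C}.~Stefanovi\'c, H.~Farag, P.~\"Osterberg, and M.~Gidlund, ``Balancing AoI and rate for mission-critical and eMBB coexistence with puncturing, NOMA, and RSMA in cellular uplink,'' arXiv:2408.12926, 2024.

\bibitem{bhat} R.~V. Bhat, R.~Vaze, and M.~Motani, ``Throughput maximization with an average age of information constraint in fading channels,'' arXiv:1911.07499, 2019.

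\bibitem{chain1} N.~Michelusi, P.~Popovski, and M.~Zorzi, ``Cognitive access-transmission policies under a primary ARQ process via chain decoding,'' arXiv:1509.08018, 2015.

\bibitem{chain2} N.~Michelusi, ``Optimal spectrum sharing with ARQ based legacy users via chain decoding,'' arXiv:1801.07877, 2018.

\bibitem{banerjee} S.~Banerjee and S.~Ulukus, ``Fundamental tradeoffs in sampling, transmission and information freshness: Instantaneous feedback,'' arXiv:2611.21547, 2026.

\bibitem{chen} X.~Chen and S.~Saeedi Bidokhti, ``Benefits of coding on age of information in broadcast networks,'' arXiv:1904.10077, 2019.

\bibitem{fengyang} S.~Feng and J.~Yang, ``Adaptive coding for information freshness in a two-user broadcast erasure channel,'' arXiv:1905.00521, 2019.

\bibitem{feng} S.~Feng, C.~Gong, and W.~Zhang, ``Age of information in MIMO broadcast channels: A finite-state characterization,'' arXiv:2612.19837, 2026.

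\bibitem{dj} A.~G. Davoodi and S.~A. Jafar, ``Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, 2016.

\bibitem{tw} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, 2020.

\bibitem{edmonds} J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.

\bibitem{btv} D.~Bertsimas, C.~Teo, and R.~Vohra, ``On dependent randomized rounding algorithms,'' \emph{Oper. Res. Lett.}, vol.~24, no.~3, 1999.

\bibitem{mat} M.~A. Maddah-Ali and D.~Tse, ``Completely stale transmitter channel state information is still very useful,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, 2012.

\bibitem{ho} T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger, M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, 2006.

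\end{thebibliography}

\end{document}
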